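\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\CH}{\mathcal C_H(r,L)}

\begin{document}

\title{An Elementary Proof of the Minimax Rate for\\ Convex Functions in the Sup-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lebair, Shen, and Wang showed that the minimax sup-norm risk for univariate convex
regression functions of H\"older order $r\in(1,2]$ has the order
$(\log n/n)^{r/(2r+1)}$. This paper gives a short, self-contained proof in two steps.
For the lower bound, a polynomial bump is added to a function whose second derivative is a
multiple of an indicator. One inequality verifies both convexity and the H\"older
condition for every $r$, and the Cauchy--Schwarz inequality replaces information theory.
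For the upper bound, we take the lower convex hull of explicit one-sided averages of the
data and compare it with tangent lines. No splines, matrices, or optimality conditions are
needed, and no result of minimax theory is assumed. The proof yields explicit constants
with the correct dependence on the H\"older constant and the noise level.

\smallskip
{\it Key Words}: convex regression, minimax risk, sup-norm, H\"older class, convex hull.
\end{abstract}

\section{Introduction}

In many regression problems the unknown function is known to be convex, and the estimate is
required to be convex as well. The classical choice is the least squares convex estimator
\cite{Hildreth}, whose pointwise theory is developed in \cite{GJW} and whose uniform rate
away from the boundary is obtained in \cite{DFJ}. Sup-norm risk bounds on the whole
interval are proved for convex regression splines in \cite{WangShen}. Lebair, Shen, and
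Wang \cite[Theorem 2.1]{LSW13} determined the minimax sup-norm rate over convex functions
of H\"older order $r\in(1,2]$; see also \cite{LSW17}. Extensions to $k$-monotone functions
appear in \cite{LS18, LS19}.

A proof of this rate has to deal with two difficulties.
\begin{enumerate}
\item[(a)] Minimax upper bound. The estimator must be convex and accurate up to the
boundary, although the slopes in the class are unbounded. The proofs in
\cite{LS18, LSW13, WangShen} rest on a uniform Lipschitz property of constrained spline
coefficients. A shorter route is available from known results. By Marshall's lemma
\cite{Marshall}, passing to the greatest convex minorant does not increase the sup-norm
distance to a convex function. Aguilera, Forzani, and Morin \cite{AFM} and Chen et al.\
\cite{CCFKL} use this fact to convexify an arbitrary estimator. That route still needs the
sup-norm theory of an unconstrained smoother, such as the local polynomial estimator
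\cite[Section 1.6]{Tsybakov}.

\item[(b)] Minimax lower bound. The usual hypotheses \cite[Section 2.6]{Tsybakov} are bumps
of width $h$ and height of order $h^r$, and they are not convex. Adding a fixed parabola
repairs this only when $r=2$, since their second derivatives have the order $h^{r-2}$. In
\cite{LSW13}, two families of piecewise quadratic functions are built, one for $r<2$ and
one for $r=2$. Their smoothness and mutual distances are computed case by case, and a
theorem on Kullback divergences is then applied. The extension \cite{LS19} also combines
piecewise polynomial hypotheses with general lower bound theory.
\end{enumerate}

The present paper proves both bounds from first principles. The simplifications, and the
ideas that are borrowed, are as follows.

1. Minimax lower bound. We keep from \cite{LSW13} the idea of concentrating the curvature
on about $h^{1-r}$ equally spaced short intervals. On them we place ordinary bumps;
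absorbing a bump in the curvature of a base function is a familiar device (cf.\
\cite{Dumbgen}). The separation of the hypotheses can then be read off, and their
membership in the class follows from a pointwise bound on the second derivative, with no
cases. The testing step is a direct form of the classical second moment argument (cf.\ the
$\chi^2$ bounds in \cite[Section 2.6]{Tsybakov}).

2. Constructive minimax upper bound. We use the convex hull step of \cite{AFM}, but replace
the smoother by averages of the linear extrapolations $2y_{i\pm k}-y_{i\pm 2k}$.
(Extrapolation is an old remedy for boundary bias; see \cite{Rice}.) This removes the
kernel, the eigenvalue bound for local design matrices, and the discretization of a random
process, all of which enter the local polynomial analysis. The only property of the class
that is used is a two-sided tangent line inequality.

Section~\ref{sect:main} states the result. Sections~\ref{sect:lower} and~\ref{sect:upper}
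prove the lower and upper bounds, and Section~\ref{sect:conclusion} concludes. None of the
cited results is used in the proofs.

\section{Problem Formulation and Main Result}\label{sect:main}

Let $x_i:=i/n$ for $i=0,\ldots,n$. We observe
\[
  y_i=f(x_i)+\sigma\epsilon_i,\qquad i=1,\ldots,n,
\]
where $\sigma>0$ and the $\epsilon_i$ are independent $N(0,1)$ variables. Fix $r\in(1,2]$
and $L>0$, and put $\gamma:=r-1$. The unknown $f$ belongs to the convex H\"older class
$\CH$, which consists of the differentiable functions on $[0,1]$ with
\begin{equation}\label{eqn:class}
  0\le f'(t)-f'(x)\le L(t-x)^\gamma,\qquad \forall\ 0\le x<t\le 1.
\end{equation}
With $\|\cdot\|_\infty$ the sup-norm on $[0,1]$, the minimax risk is
\[
  R_n:=\inf_{\hat f}\sup_{f\in\CH}\E\|\hat f-f\|_\infty ,
\]
where the infimum runs over all estimators. Let $R_n^{\rm cvx}\ge R_n$ be the same quantity
with the infimum restricted to estimators that are convex on $[0,1]$.

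\begin{theorem}\label{thm:main}
Let $r\in(1,2]$, $L>0$, $\sigma>0$, and
\[
  \psi_n:=C_0\Big(\frac{\log n}{n}\Big)^{\frac r{2r+1}},\qquad
  C_0:=L^{\frac1{2r+1}}\sigma^{\frac{2r}{2r+1}} .
\]
Then for all sufficiently large $n$,
\[
  \frac{r-1}{576}\,\psi_n\ \le\ R_n\ \le\ R_n^{\rm cvx}\ \le\ 18\,\psi_n .
\]
\end{theorem}

This contains \cite[Theorem 2.1]{LSW13}, whether or not the estimators there are required
to be convex. Both halves of the proof use the bandwidth
$h:=\big(\sigma^2\log n/(L^2n)\big)^{1/(2r+1)}$, which satisfies
\begin{equation}\label{eqn:h}
  \psi_n=Lh^r=\sigma\sqrt{\frac{\log n}{nh}} .
\end{equation}
From now on, $n$ is large enough that $1/n\le h\le 1/8$.

\section{Minimax Lower Bound}\label{sect:lower}

We look for a number $s>0$ and functions $f_0,f_1,\ldots,f_M$ such that, for all
$j,k\in\{1,\ldots,M\}$,
\begin{itemize}
\item[(C1)] $f_j\in\CH$;
\item[(C2)] $\|f_j-f_k\|_\infty\ge s$ if $j\ne k$;
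\item[(C3)] $e^{D_j}\le M/4$, where
$D_j:=\sigma^{-2}\sum_{i=1}^n\big(f_j(x_i)-f_0(x_i)\big)^2$.
\end{itemize}

\begin{proposition}\label{prop:test}
Conditions (C1)--(C3) imply $R_n\ge s/4$.
\end{proposition}

\begin{proof}
Write $P_j$ and $\E_j$ for probability and expectation when $f=f_j$, and let $\hat f$ be
any estimator. By (C2), the events $A_j:=\{\|\hat f-f_j\|_\infty<s/2\}$, $j=1,\ldots,M$,
are disjoint. Hence $P_0(A_j)\le1/M$ for some $j\ge1$. Under $P_0$, the likelihood ratio
$Z:=dP_j/dP_0$ equals $\exp(W-D_j/2)$ with $W\sim N(0,D_j)$, so $\E_0Z^2=e^{D_j}$. By the
Cauchy--Schwarz inequality and (C3),
\[
  P_j(A_j)^2=\big(\E_0[Z\mathbf 1_{A_j}]\big)^2\le e^{D_j}P_0(A_j)\le 1/4 .
\]
Thus $\E_j\|\hat f-f_j\|_\infty\ge(s/2)\big(1-P_j(A_j)\big)\ge s/4$, and $f_j\in\CH$ by
(C1).
\end{proof}

\subsection{Construction of the Hypotheses}

Let $M:=\lfloor h^{-\gamma}\rfloor$ and $t_j:=(j-1)/M$ for $j=1,\ldots,M$. Since
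$h\le h^\gamma\le1/M$, the interval $I_j:=[t_j,t_j+h)$ lies in the cell $[t_j,t_j+1/M)$.
In particular, the $I_j$ are disjoint subsets of $[0,1]$. Let $S$ be their union, and let
$|\cdot|$ denote the Lebesgue measure of a set. Put $\varphi(u):=u^2(1-u)^2$ on $[0,1]$ and
$\varphi:=0$ elsewhere. With $a:=\gamma Lh^{\gamma-1}/9$, define
\begin{equation}\label{eqn:fj}
  f_0(x):=a\int_0^x\big|S\cap[0,t]\big|\,dt,\qquad
  f_j(x):=f_0(x)+ah^2\varphi\Big(\frac{x-t_j}{h}\Big).
\end{equation}

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$, the functions (\ref{eqn:fj}) satisfy (C1)--(C3) with
$s=\gamma\psi_n/144$. Consequently, $R_n\ge\gamma\psi_n/576$.
\end{theorem}

\begin{remark}
The choice of $M$ has a simple explanation. To absorb one bump, $f_0'$ rises by an amount
of order $Lh^\gamma$, while (\ref{eqn:class}) allows a total rise of $L$. There is thus
room for about $h^{-\gamma}$ bumps instead of the usual $h^{-1}$. This is enough, because
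$\log M$ still has the order $\log n$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
(C1) Both $\varphi$ and $\varphi'$ vanish at $0$ and $1$, so $f_j$ has a Lipschitz
derivative. Almost everywhere $f_0''=a\mathbf 1_S$, and
$1+\varphi''(u)=3(1-2u)^2\in[0,3]$ on $(0,1)$. Therefore
\begin{equation}\label{eqn:envelope}
  0\le f_j''\le 3a\mathbf 1_S\qquad\text{almost everywhere.}
\end{equation}
An interval $[x,t]\subseteq[0,1]$ of length $d$ meets at most $Md+2$ cells, and each of
them contributes at most $\min(d,h)$ to $|S\cap[x,t]|$. Integrating (\ref{eqn:envelope})
gives
\[
  0\le f_j'(t)-f_j'(x)\le 3a(Md+2)\min(d,h)\le 9a\,h^{1-\gamma}d^\gamma\le Ld^\gamma ,
\]
because both $Mdh$ and $\min(d,h)$ are at most $h^{1-\gamma}d^\gamma$. This is
(\ref{eqn:class}).

(C2) The bump $f_j-f_0$ vanishes outside $I_j$ and has height
$ah^2/16=\gamma\psi_n/144=s$. As the $I_j$ are disjoint, $\|f_j-f_k\|_\infty=s$ for
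$j\ne k$.

(C3) The interval $I_j$ contains at most $nh+1\le2nh$ design points. By (\ref{eqn:h}),
\[
  D_j\le\frac{2nhs^2}{\sigma^2}=\frac{2\gamma^2}{144^2}\log n\le\frac\gamma6\log n .
\]
Since $M$ has the order $(n/\log n)^{\gamma/(2r+1)}$ and $2r+1<6$, we obtain
$e^{D_j}\le n^{\gamma/6}\le M/4$ for all large $n$.

The bound on $R_n$ now follows from Proposition~\ref{prop:test}.
\end{proof}

\section{Convex Hull Estimator and Minimax Upper Bound}\label{sect:upper}

Throughout this section $f\in\CH$, and $T_x(t):=f(x)+f'(x)(t-x)$ is its tangent line at
$x$. By the mean value theorem, $f(t)-T_x(t)=(f'(\xi)-f'(x))(t-x)$ for some $\xi$ between
$x$ and $t$. Hence (\ref{eqn:class}) gives
\begin{equation}\label{eqn:tangent}
  0\le f(t)-T_x(t)\le L|t-x|^r,\qquad\forall\ x,t\in[0,1].
\end{equation}

\subsection{Construction of the Estimator}

Fix an integer $m$ with $1\le m\le n/4$. For $i=0,\ldots,n$, let
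\begin{equation}\label{eqn:z}
  z_i:=\frac1m\sum_{k=1}^m\big(2y_{i\pm k}-y_{i\pm2k}\big),
\end{equation}
where both signs are $+$ if $i\le n/2$, and both are $-$ otherwise. Since $2m\le n/2$, all
the indices lie in $\{1,\ldots,n\}$. Call an affine function $\ell$ \emph{admissible} if
$\ell(x_i)\le z_i$ for $i=0,\ldots,n$, and define
\begin{equation}\label{eqn:estimator}
  \hat f(x):=\sup\{\ell(x)\,:\,\ell\text{ is admissible}\},\qquad x\in[0,1].
\end{equation}
As a supremum of affine functions, $\hat f$ is convex. Its graph is the lower boundary of
the convex hull of the points $(x_i,z_i)$. Changing every $z_i$ by at most $\delta$ changes
$\hat f$ by at most $\delta$, so $\hat f$ is a continuous, hence measurable, function of
the data.

\subsection{Uniform Error Bound for the Convex Hull}

The next proposition is a variant of Marshall's lemma and of \cite[Theorem 3]{AFM}. The
bound in \cite{AFM} involves the Lipschitz constant of $f$, which is unbounded on $\CH$;
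inequality (\ref{eqn:tangent}) avoids it.

\begin{proposition}\label{prop:hull}
Let $\Delta:=\max_{0\le i\le n}|z_i-f(x_i)|$. Then
$\|\hat f-f\|_\infty\le\Delta+Ln^{-r}$.
\end{proposition}

\begin{proof}
Let $x\in[x_{i-1},x_i]$. By (\ref{eqn:tangent}), the line $T_x-\Delta$ is admissible, so
$\hat f(x)\ge f(x)-\Delta$. Conversely, every admissible $\ell$ satisfies
\[
  \ell\le f+\Delta\le T_x+\Delta+Ln^{-r}\qquad\text{at } x_{i-1}\text{ and } x_i .
\]
The two outer expressions are affine, so the inequality between them also holds at $x$.
Since $T_x(x)=f(x)$, this shows $\hat f(x)\le f(x)+\Delta+Ln^{-r}$.
\end{proof}

\subsection{Convex Hull Estimator: Optimal Rate of Convergence}

It remains to bound the bias and the stochastic error of the $n+1$ numbers $z_i$.

\begin{proposition}\label{prop:errors}
The averages (\ref{eqn:z}) satisfy
\[
  \max_i|\E z_i-f(x_i)|\le2L\Big(\frac mn\Big)^r,\qquad
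  \E\max_i|z_i-\E z_i|\le3\sigma\sqrt{\frac{2\log(2n+2)}m}.
\]
\end{proposition}

\begin{proof}
For $1\le k\le m$, the point $v:=x_{i\pm k}$ is the midpoint of $x_i$ and $w:=x_{i\pm2k}$.
Hence
\[
  f(x_i)-\big(2f(v)-f(w)\big)=(f-T_v)(x_i)+(f-T_v)(w),
\]
which lies in $[0,2L(m/n)^r]$ by (\ref{eqn:tangent}). Averaging over $k$ gives the first
bound.

Next, $\zeta_i:=z_i-\E z_i$ has the form $2U-V$, where $U$ and $V$ are each an average of
$m$ distinct errors $\sigma\epsilon_l$. It is therefore a centered normal variable, with
standard deviation at most $\tau:=3\sigma/\sqrt m$ by the triangle inequality in $L^2$. The
standard bound for a maximum follows from Jensen's inequality: for $\lambda>0$,
\[
  \exp\big(\lambda\,\E\max_i|\zeta_i|\big)
  \le\sum_{i=0}^n\E\big(e^{\lambda\zeta_i}+e^{-\lambda\zeta_i}\big)
  \le(2n+2)\,e^{\lambda^2\tau^2/2}.
\]
Taking logarithms and $\lambda=\sqrt{2\log(2n+2)}/\tau$ gives the second bound.
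\end{proof}

\begin{theorem}\label{thm:upper}
For every integer $m$ with $1\le m\le n/4$, the convex estimator (\ref{eqn:estimator})
satisfies
\begin{equation}\label{eqn:upper}
  \sup_{f\in\CH}\E\|\hat f-f\|_\infty
  \le3L\Big(\frac mn\Big)^r+3\sigma\sqrt{\frac{2\log(2n+2)}m}.
\end{equation}
For $m=\lceil nh\rceil$, the right-hand side is at most $18\psi_n$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:hull} and~\ref{prop:errors} give (\ref{eqn:upper}), because
$n^{-r}\le(m/n)^r$. Let $m=\lceil nh\rceil$. From $1/n\le h\le1/8$ we get
$nh\le m\le2nh\le n/4$ and $2n+2\le n^2$. By (\ref{eqn:h}), the two terms in
(\ref{eqn:upper}) are then at most $3\cdot2^r\psi_n\le12\psi_n$ and $6\psi_n$,
respectively.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove Theorem~\ref{thm:main}.

\begin{remark}
As in \cite{LSW13}, the rate can be attained without knowing $L$ or $\sigma$. The choice
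$m=\lceil n(\log n/n)^{1/(2r+1)}\rceil$ in (\ref{eqn:upper}) bounds the risk by
$(12L+6\sigma)(\log n/n)^{r/(2r+1)}$ for all large $n$.
\end{remark}

\section{Concluding Remarks}\label{sect:conclusion}

The convex H\"older constraint enters the proof only through two inequalities: the
curvature bound (\ref{eqn:envelope}) for the lower bound, and the tangent bound
(\ref{eqn:tangent}) for the upper bound. The probabilistic part consists of the normal
moment generating function, combined once with the Cauchy--Schwarz inequality and once with
Jensen's inequality. The numerical constants have not been optimized. Finally, the argument
concerns the minimax risk and uses its own estimator. The properties of penalized convex
splines studied in \cite{LSW13} are of separate interest, and are neither needed nor
reproved here.

\end{document}
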